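\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\va}{\vec{a}}
\newcommand{\vk}{\vec{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A direct approach to the Tracy--Widom formula for the generating
function of the Pearcey process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By differentiating a scalar linear integral equation, we give a short proof of
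Chouteau's Tracy--Widom formula for the generating function of the Pearcey
process on finitely many bounded intervals, together with the associated third
order system and nonlinear heat equations. No Riemann--Hilbert problem is needed.
Chouteau's theorem also asserts that the solution is equivalent to Pearcey
integrals when the intervals are translated to $+\infty$. We show that this
assertion is false: no solution of the third order system behaves in that way.
The same equivalents do hold when the intervals are fixed, with no endpoint at
the origin, and the parameter $\tau$ tends to $+\infty$.
\end{abstract}

{\bf Keywords:} Pearcey process, Generating function, Fredholm determinant,
Tracy--Widom formula.

\section{Introduction}

The Pearcey process is the determinantal point process on $\R$ with the kernel
$K_P$ given in \eqref{Kp} below, which depends on a parameter $\tau>0$.
Br\'ezin and Hikami \cite{BH98} found this kernel at the closing of a spectral
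gap for random matrices with an external source, and it also governs the
splitting of a family of nonintersecting Brownian paths \cite{TW06}.
Differential equations for its gap probabilities have been derived from
resolvent identities \cite{BH98,TW06}, from KP theory \cite{AvM07,ACvM12} and
from Riemann--Hilbert problems \cite{BC12}.

Our purpose is to give an elementary proof of the formula obtained by Chouteau
\cite{Ch22} for the generating function of this process, and to correct the
boundary condition stated with it.

Fix $N\geq2$, real numbers $a_1<\dots<a_N$, and weights
$k_1,\dots,k_{N-1}\in[0,1]$. Put $k_0=k_N=0$ and assume, as in \cite{Ch22}, that
the jumps
\[
\kappa_j:=k_j-k_{j-1},\qquad j=1,\dots,N,
\]
are nonzero. We fix a complex square root of each of them. If $\sharp J$ denotes
the number of points in $J$, the generating function is
\begin{equation}\label{defF}
F(\va,\tau,\vk):=\mathbb{E}\Big(\prod_{j=1}^{N-1}(1-k_j)^{\sharp(a_j,a_{j+1})}\Big),
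\qquad 0^0=1.
\end{equation}
Charlier and Moreillon \cite{CM21} described the behaviour of $F$ under dilation
of symmetric intervals by a Hamiltonian system. Chouteau considered instead the
translation $\va+s=(a_1+s,\dots,a_N+s)$, in the spirit of the work of Claeys and
Doeraene \cite{CD18} on the Airy process. The statement involves the Pearcey
integrals
\begin{equation}\label{PQ}
P(x):=\frac1{2i\pi}\int_\Sigma e^{\theta_x(\mu)}d\mu,\qquad
Q(x):=\frac1{2i\pi}\int_{i\R}e^{-\theta_x(\lambda)}d\lambda,\qquad
\theta_x(\mu):=\frac{\mu^4}4-\frac{\tau\mu^2}2-x\mu,
\end{equation}
whose contours are described in Section~\ref{sec2}.

\begin{theorem}\label{main}
For all $s\in\R$ and $\tau>0$ we have $F(\va+s,\tau,\vk)>0$ and
\begin{equation}\label{TW}
\frac{\partial^2}{\partial s^2}\log F(\va+s,\tau,\vk)=p^Tq,
\end{equation}
where $p,q$ are smooth $\mathbb{C}^N$-valued functions of $(s,\tau)$ with the
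following properties.

\noindent $i$- With $D:=\diag(a_1+s,\dots,a_N+s)$, they solve
\begin{equation}\label{ODE}
\left\{\begin{array}{l}
\partial_{sss}p^T+3(\partial_sp^T)qp^T+3p^Tq(\partial_sp^T)-\tau\partial_sp^T+p^TD=0,\\[2pt]
\partial_{sss}q+3(\partial_sq)p^Tq+3qp^T(\partial_sq)-\tau\partial_sq-Dq=0.
\end{array}\right.
\end{equation}
$ii$- They solve
\begin{equation}\label{heat}
\left\{\begin{array}{l}
-\frac12\partial_{ss}p^T-\partial_\tau p^T=p^Tqp^T,\\[2pt]
-\frac12\partial_{ss}q+\partial_\tau q=qp^Tq.
\end{array}\right.
\end{equation}
$iii$- For fixed $s$, as $\tau\to+\infty$,
\begin{equation}\label{equiv}
p_j\sim\sqrt{\kappa_j}\,P(a_j+s),\qquad q_j\sim\sqrt{\kappa_j}\,Q(a_j+s).
\end{equation}
In the first equivalent we assume $a_j+s\neq0$, because $P(0)=0$.
\end{theorem}

Formula \eqref{TW} and parts $i$ and $ii$ are those of
\cite[Theorem 1.2]{Ch22}, under the same hypotheses. The last sentence of that
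theorem asserts \eqref{equiv} as $s\to+\infty$ with $\tau$ fixed.
\emph{That assertion is false}, and part $iii$ replaces it. It cannot be rescued
by choosing another solution, nor by measuring the error against the amplitudes
of the oscillating functions $P$ and $Q$. By Lemma~\ref{PQasy}, these amplitudes
are respectively $E_+$ and $E_-$, where
\begin{equation}\label{env}
E_\pm(x):=\sqrt{\frac2{3\pi}}\;x^{-1/3}e^{\pm h(x)},\qquad
h(x):=\frac38x^{4/3}+\frac\tau4x^{2/3}-\frac{\tau^2}6 .
\end{equation}

\begin{proposition}\label{nogo}
Fix any $\va,\vk$ as above and any $\tau>0$. No solution of \eqref{ODE} on a
half-line $s\geq s_0$ satisfies, for all $j$ and as $s\to+\infty$,
\begin{equation}\label{false}
p_j=\sqrt{\kappa_j}\,P(a_j+s)+o\big(E_+(a_j+s)\big),\qquad
q_j=\sqrt{\kappa_j}\,Q(a_j+s)+o\big(E_-(a_j+s)\big).
\end{equation}
In particular, no solution satisfies \eqref{equiv} for all $j$ as $s\to+\infty$.
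\end{proposition}

\begin{remark}
The large $s$ argument in \cite[Lemma 4.4]{Ch22} needs a jump matrix on $i\R$ to
tend uniformly to the identity. At the origin, however, that matrix has
off-diagonal entries of modulus $|\kappa_j|^{1/2}$ for every $s$. We do not
determine here the true large $s$ asymptotics of $p$ and $q$.
\end{remark}

The proof in \cite{Ch22} conjugates the Pearcey operator to an integrable
operator on a contour, passes to a Riemann--Hilbert problem of size $N+1$, and
solves the compatibility conditions of three Lax matrices block by block. Here
we stay on the interval $[a_1,a_N]$. We differentiate the equation
$(1-\K)\phi=P$ three times in $s$ and once in $\tau$, and identify the two
coefficients that remain by one integration by parts.

The ingredients have a long history. The functions $\phi,\psi$ below and the
kernel identities of Lemma~\ref{identities} appear in \cite{BH98,TW06}, which
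build on \cite{TW94} and are the closest to our approach. Those papers obtain
different systems; the one in \cite{TW06}, which covers several times, has six
vector and three matrix unknowns and needs a separate closure argument. We need
no resolvent kernel, no first integral and no constant of integration.
Differentiating a linear integral equation and invoking uniqueness is the
dressing method of Zakharov and Shabat \cite{ZS74}; for related treatments of
Fredholm determinants see \cite{PS88,QR22,DS26}. The use of a kernel whose
$s$-derivative has rank one, together with the derivative of the weight, is
familiar for Airy-type kernels \cite{ACQ11,Kr21}.

Section~\ref{sec2} sets up the integral equation, Section~\ref{sec3}
differentiates it, and Section~\ref{sec4} completes the proof of
Theorem~\ref{main}. The Appendix proves Proposition~\ref{nogo} and is not used
in the proof of the theorem.

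\section{From the generating function to a linear integral equation}\label{sec2}

In this section we collect the properties of $K_P$ that we need and define $p$
and $q$.

\subsection*{The Pearcey kernel}

The line $i\R$ is oriented upwards, and $\Sigma=\Sigma_+\cup\Sigma_-$ consists
of the two branches of a hyperbola $\Re\mu^2=c$, where the value of $c>0$ is
immaterial. The right branch $\Sigma_+$ is oriented downwards and the left
branch $\Sigma_-$ upwards. The kernel
\begin{equation}\label{Kp}
K_P(x,y):=\frac1{(2i\pi)^2}\int_\Sigma\int_{i\R}
\frac{e^{\theta_x(\mu)-\theta_y(\lambda)}}{\lambda-\mu}\,d\lambda\,d\mu
\end{equation}
is entire in $(x,y,\tau)$.

\begin{lemma}\label{identities}
The functions $P$ and $Q$ satisfy
\begin{equation}\label{linear}
2\partial_\tau P=-P'',\qquad 2\partial_\tau Q=Q'',\qquad
P'''-\tau P'=-xP,\qquad Q'''-\tau Q'=xQ,
\end{equation}
and the kernel satisfies
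\begin{align}
(\partial_x+\partial_y)K_P&=P(x)Q(y),\label{K1}\\
2\partial_\tau K_P&=P(x)Q'(y)-P'(x)Q(y),\label{K2}\\
(y-x)K_P&=P''(x)Q(y)-P'(x)Q'(y)+P(x)Q''(y)-\tau P(x)Q(y).\label{K3}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{linear}, differentiate under the integral sign and use that
$\theta_x'e^{\pm\theta_x}$ integrates to zero. The operators
$\partial_x+\partial_y$ and $2\partial_\tau$ multiply the integrand of
\eqref{Kp} by $\lambda-\mu$ and $\lambda^2-\mu^2$, which gives \eqref{K1} and
\eqref{K2}. The operator $\partial_\mu+\partial_\lambda$ multiplies it by
$y-x-(\lambda-\mu)(\mu^2+\mu\lambda+\lambda^2-\tau)$, and the result integrates
to zero. This is \eqref{K3}.
\end{proof}

\subsection*{The Fredholm determinant}

Let $I=[a_1,a_N]$. On the space $\mathcal C(I)$ of continuous functions we use
the bilinear forms
\[
\ip fg:=\sum_{j=1}^{N-1}k_j\int_{a_j}^{a_{j+1}}f(x)g(x)\,dx,\qquad
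[f,g]:=\sum_{j=1}^N\kappa_jf(a_j)g(a_j).
\]
For $f,g$ of class $\mathcal C^1$, integration by parts reads
\begin{equation}\label{ibp}
\ip{\partial_xf}{g}+\ip{f}{\partial_xg}=-[f,g].
\end{equation}
We translate the kernel and keep the intervals fixed. Put
$K(x,y):=K_P(x+s,y+s)$ and
\[
(\K f)(x):=\ip{K(x,\cdot)}{f},\qquad(\K^Tf)(y):=\ip{K(\cdot,y)}{f}.
\]
Expanding \eqref{defF} in correlation functions gives the Fredholm series
\begin{equation}\label{det}
F(\va+s,\tau,\vk)=\det(1-\K),
\end{equation}
which converges absolutely by Hadamard's inequality (see \cite{Sos00}). We use
two textbook facts on smooth kernels on a compact interval \cite{GGK00}. If
$\det(1-\K)\neq0$, then $1-\K$ and $1-\K^T$ are invertible on $\mathcal C(I)$,
and
\begin{equation}\label{jacobi}
\partial_s\log\det(1-\K)=-\Tr\big((1-\K)^{-1}\partial_s\K\big).
\end{equation}
The next lemma includes the case where some $k_j=1$, which the argument by
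Jensen's inequality in \cite{Ch22} does not cover.

\begin{lemma}\label{positive}
$F(\va+s,\tau,\vk)>0$.
\end{lemma}

\begin{proof}
Let $b=a_1+s$. The probability that $(b,b+\ell)$ contains no point is
\[
G(\ell)=\sum_{n\geq0}\frac{(-\ell)^n}{n!}\int_{[0,1]^n}
\det\big(K_P(b+\ell t_j,b+\ell t_l)\big)_{j,l=1}^n\,dt .
\]
By Hadamard's inequality this series defines an entire function of $\ell$. On
$[0,\infty)$ it is nonnegative and nonincreasing. If it had a zero there, it
would vanish on a half-line, hence everywhere, whereas $G(0)=1$. Therefore
$F\geq G(a_N-a_1)>0$.
\end{proof}

\subsection*{The integral equation}

Until the end of Section~\ref{sec4}, a prime means $\partial_s$ at fixed $x$.
Written without argument, $P$ and $Q$ stand for the functions $x\mapsto P(x+s)$
and $x\mapsto Q(x+s)$ on $I$, and $X$ is multiplication by $x+s$. Put $M:=1-\K$
and $M^T:=1-\K^T$. By Lemma~\ref{positive}, the equations
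\begin{equation}\label{inteq}
M\phi=P,\qquad M^T\psi=Q
\end{equation}
have unique solutions in $\mathcal C(I)$, depending smoothly on $(s,\tau)$. They
are smooth in $(x,s,\tau)$ because $\phi=P+\K\phi$ and $\psi=Q+\K^T\psi$. We
define
\begin{equation}\label{defpq}
p_j:=\sqrt{\kappa_j}\,\phi(a_j),\qquad q_j:=\sqrt{\kappa_j}\,\psi(a_j),
\end{equation}
so that $p^Tq=[\phi,\psi]$, $(\partial_sp^T)q=[\phi',\psi]$ and
$p^T\partial_sq=[\phi,\psi']$.

\section{Study of the integral equation}\label{sec3}

We now derive two differential equations for $\phi$. The computation involves
three scalar functions of $(s,\tau)$, the last of which cancels:
\[
A:=\ip\phi Q,\qquad B:=\ip\phi{Q'},\qquad C:=\ip\phi{Q''}.
\]

\begin{proposition}\label{diff}
On $I$ we have
\[
\phi''+2\partial_\tau\phi=2A'\phi,\qquad
\phi'''-\tau\phi'+X\phi=3A'\phi'+3(A''-B'-AA')\phi .
\]
\end{proposition}

\begin{proof}
By \eqref{K1}, any smooth $f$ satisfies
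\begin{equation}\label{rule}
Mf'=(Mf)'+\ip fQ\,P .
\end{equation}
Apply this to $f=\phi,\phi',\phi''$ in turn. Leibniz's rule gives
$\ip{\phi'}Q=A'-B$ and $\ip{\phi''}Q=A''-2B'+C$, so
\begin{align}
M\phi'&=P'+AP,\label{m1}\\
M\phi''&=P''+AP'+(2A'-B)P,\label{m2}\\
M\phi'''&=P'''+AP''+(3A'-B)P'+(3A''-3B'+C)P.\label{m3}
\end{align}
Next apply $2\partial_\tau$, and separately $X$, to $M\phi=P$. The operator
$MX-XM$ has kernel $(x-y)K$, so \eqref{linear}, \eqref{K2} and \eqref{K3} give
\begin{align}
2M\partial_\tau\phi&=-P''-AP'+BP,\label{m4}\\
MX\phi&=XP-AP''+BP'+(\tau A-C)P.\label{m5}
\end{align}
Add \eqref{m2} to \eqref{m4}. Then add \eqref{m3} to \eqref{m5}, subtract $\tau$
times \eqref{m1}, and use $P'''-\tau P'+XP=0$. The results are
\[
M(\phi''+2\partial_\tau\phi)=2A'P,\qquad
M(\phi'''-\tau\phi'+X\phi)=3A'P'+3(A''-B')P .
\]
Since $P=M\phi$, $P'=M(\phi'-A\phi)$ and $M$ is injective, the proposition
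follows.
\end{proof}

\begin{remark}\label{sym}
The identities of Lemma~\ref{identities} are preserved if we transpose the
kernel, exchange $P$ and $Q$, and change the signs of the operators
$\partial_\tau$ and $X$ (hence of the factor $y-x$), leaving the coefficient
$\tau$ unchanged. By \eqref{inteq}, this operation exchanges $\phi$ and $\psi$.
For instance, since $\ip P\psi=\ip{M\phi}\psi=\ip\phi{M^T\psi}=A$, it turns
\eqref{m1} into
\begin{equation}\label{m1T}
M^T\psi'=Q'+AQ .
\end{equation}
\end{remark}

\section{The boundary terms and proof of Theorem \ref{main}}\label{sec4}

It remains to express the coefficients in Proposition~\ref{diff} through values
at the points $a_j$.

\begin{lemma}\label{boundary}
$A'=-[\phi,\psi]$ and $B'+AA'=-[\phi,\psi']$.
\end{lemma}

\begin{proof}
Put $\eta:=\phi'-\partial_x\phi$ and consider the linear form
$\Lambda(g):=\ip\eta g-[\phi,g]$. For smooth $g$, \eqref{ibp} says that
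\[
\Lambda(g)=\ip{\phi'}g+\ip\phi{\partial_xg}.
\]
In particular $\Lambda(Q)=A'$ and $\Lambda(Q')=B'$. Now apply
$\partial_s-\partial_x$ to $\phi(x)=P(x+s)+\ip\phi{K(x,\cdot)}$. As
$(\partial_s-\partial_x)K=\partial_yK$, we get $\eta(x)=\Lambda(K(x,\cdot))$.
Pairing with any $f\in\mathcal C(I)$ gives $\ip\eta f=\Lambda(\K^Tf)$, that is,
\[
\Lambda(M^Tf)=-[\phi,f].
\]
Take $f=\psi$, and then $f=\psi'$ using \eqref{m1T}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Positivity is Lemma~\ref{positive}. By \eqref{K1}, $\partial_s\K$ is the rank
one operator $f\mapsto\ip fQ P$. Hence \eqref{det} and \eqref{jacobi} give
$\partial_s\log F=-\ip{M^{-1}P}Q=-A$. By Lemma~\ref{boundary},
$\partial_s^2\log F=[\phi,\psi]=p^Tq$, which is \eqref{TW}.

\smallskip
\emph{Parts $i$ and $ii$.} The same lemma gives
\[
A''-B'-AA'=-[\phi,\psi]'+[\phi,\psi']=-[\phi',\psi].
\]
Proposition~\ref{diff} thus becomes the first line below, and Remark~\ref{sym}
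gives the second:
\begin{align*}
-\tfrac12\phi''-\partial_\tau\phi&=[\phi,\psi]\phi, &
\phi'''+3[\phi',\psi]\phi+3[\phi,\psi]\phi'-\tau\phi'+X\phi&=0,\\
-\tfrac12\psi''+\partial_\tau\psi&=[\phi,\psi]\psi, &
\psi'''+3[\phi,\psi']\psi+3[\phi,\psi]\psi'-\tau\psi'-X\psi&=0 .
\end{align*}
Evaluating at $x=a_j$ and multiplying by $\sqrt{\kappa_j}$ yields the $j$-th
components of \eqref{heat} and \eqref{ODE}.

\smallskip
\emph{Part $iii$.} Parametrize $\Sigma$ by $\mu=\pm\sqrt{\tau+it}$, $t\in\R$.
Then
\[
\theta_0(\mu)=-\tfrac14(\tau^2+t^2),\qquad|\Re\mu|\geq\sqrt\tau,\qquad
|\sqrt{\tau+it}-\sqrt\tau|\leq|t|/\sqrt\tau .
\]
Let $R=\max_j|a_j+s|$ and $\varepsilon=e^{-\tau^2/4+R\sqrt\tau}$. Bounding the
integrands in \eqref{PQ} and \eqref{Kp} by their moduli shows that $P$ and $K$
are $O(\varepsilon)$ and $Q$ is $O(1)$, uniformly for $x,y\in I$, as
$\tau\to+\infty$. The Neumann series for \eqref{inteq} then gives
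\[
\phi=P+O(\varepsilon^2),\qquad\psi=Q+O(\varepsilon).
\]
These errors are negligible, because by dominated convergence, for fixed real
$x$,
\begin{align*}
P(x)&=\frac{e^{-\tau^2/4}}{2\pi}\int_\R e^{-t^2/4}\,
\frac{\sinh(x\sqrt{\tau+it})}{\sqrt{\tau+it}}\,dt
\sim\frac{e^{-\tau^2/4}\sinh(x\sqrt\tau)}{\sqrt{\pi\tau}}\qquad(x\neq0),\\
Q(x)&=\frac1{2\pi}\int_\R e^{-t^4/4-\tau t^2/2+ixt}\,dt\sim\frac1{\sqrt{2\pi\tau}}.
\end{align*}
This proves \eqref{equiv}.
\end{proof}

\section{Appendix}

We show here that \eqref{equiv} fails as $s\to+\infty$. Throughout, $\tau>0$ is
fixed.

\subsection{Behaviour of $P$, $Q$ and their derivatives at infinity}

The following estimates are classical (see \cite{BH98} for $\tau=0$). We prove
them because we need the derivatives, and because the phase of $P$ differs from
the one printed in the appendix of \cite{Ch22}.

\begin{lemma}\label{PQasy}
Let $\alpha(x):=\frac{3\sqrt3}8x^{4/3}-\frac{\sqrt3}4\tau x^{2/3}$. For each
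$n\geq0$, as $x\to+\infty$,
\begin{align*}
P^{(n)}(x)&=x^{n/3}E_+(x)\Big(\cos\big(\alpha(x)-\tfrac\pi3+\tfrac{n\pi}3\big)+o(1)\Big),\\
Q^{(n)}(x)&=x^{n/3}E_-(x)\Big(\cos\big(\alpha(x)-\tfrac\pi6+\tfrac{2n\pi}3\big)+o(1)\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $r=x^{1/3}$, $\omega=e^{2i\pi/3}$ and
$\theta_*:=\theta_x(\omega r)=h(x)+\tau^2/6-i\alpha(x)$. For fixed $z$,
\begin{equation}\label{saddle}
\theta_x(\omega r+z/r)-\theta_*\longrightarrow\tfrac32\omega^2z^2-\tau\omega z
\qquad(r\to\infty).
\end{equation}

For $P$, deform $\Sigma_+$ to the rays $\arg\mu=\pm\pi/4$. There
$|e^{\theta_x(\mu)}|\leq e^{-|\mu|^4/4}$, so their contribution is $O(1)$.
Deform $\Sigma_-$ to the rays $\arg\mu=\pm2\pi/3$, whose contributions are
complex conjugate. On the upper one write $\mu=\omega\rho$ with
$\rho=r+t/r\geq0$. For large $r$,
\[
\Re(\theta_x(\mu)-\theta_*)
=-\tfrac18(\rho-r)^2(\rho^2+2r\rho+3r^2)+\tfrac\tau4(\rho^2-r^2)
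\leq-\tfrac18t^2+\tau|t| .
\]

For $Q$, move $i\R$ to the line $\Re\lambda=-r/2$, whose two halves give
conjugate contributions. On the upper half write $\lambda=\omega r+it/r$, with
$y:=\Im\lambda\geq0$. Then
\[
\Re(\theta_*-\theta_x(\lambda))
=-\tfrac14\big(y^2-\tfrac34r^2\big)^2-\tfrac\tau2\big(y^2-\tfrac34r^2\big)
\leq-\tfrac18t^2+\tau|t| .
\]

By \eqref{saddle} and dominated convergence,
\begin{align*}
P^{(n)}(x)&=2\Re\Big[\frac{\omega(-\omega r)^ne^{\theta_*}}{2i\pi r}
\Big(\int_\R e^{\frac32\omega t^2-\tau\omega^2t}dt+o(1)\Big)\Big]+O(1),\\
Q^{(n)}(x)&=2\Re\Big[\frac{(\omega r)^ne^{-\theta_*}}{2\pi r}
\Big(\int_\R e^{\frac32\omega^2t^2+i\tau\omega t}dt+o(1)\Big)\Big].
\end{align*}
The two Gaussian integrals equal $\sqrt{2\pi/3}\,e^{i\pi/6-\tau^2/6}$ and
$\sqrt{2\pi/3}\,e^{-i\pi/6+\tau^2/6}$ respectively.
\end{proof}

\subsection{Proof of Proposition \ref{nogo}}

The obstruction is a resonance of the cubic terms, like the one behind the
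logarithmic phase of the Ablowitz--Segur solutions of Painlev\'e II \cite{SA81}.
Suppose that $(p,q)$ satisfies \eqref{ODE} and \eqref{false}. Put
$\tilde p_j=\sqrt{\kappa_j}\,P(a_j+s)$, $\tilde q_j=\sqrt{\kappa_j}\,Q(a_j+s)$
and
\[
W:=(\tilde p'')^Tq-(\tilde p')^Tq'+\tilde p^Tq''-\tau\tilde p^Tq .
\]
We show that $W$ is bounded, and then that it grows like $\log s$.

\smallskip
\emph{Step 1: $W$ is bounded.} We first check that
\begin{equation}\label{der}
q_j'=\tilde q_j'+o\big(s^{1/3}E_-(a_j+s)\big),\qquad
q_j''=O\big(s^{2/3}E_-(a_j+s)\big).
\end{equation}
For large $s$ and $t\in[0,1]$ let $y_j(t)=q_j(s+ts^{-1/3})/E_-(a_j+s)$, and
define $\tilde y$ from $\tilde q$ in the same way. Let $\|\cdot\|$ be the
supremum norm on $[0,1]$. Since $h'(x)=O(x^{1/3})$, the amplitudes $E_\pm$ vary
only by bounded factors on this window. So by \eqref{false} and
Lemma~\ref{PQasy}, $\|y\|$ and $\|\tilde y''\|$ are bounded and
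$\|y-\tilde y\|\to0$. As $E_+(x)E_-(x)=\frac2{3\pi}x^{-2/3}$, the second equation
of \eqref{ODE} gives
\[
\|y'''\|=O\big(1+s^{-2/3}\|y'\|\big).
\]
Taylor's formula on $[0,1]$ gives, with an absolute constant $c$ and for
$0<\delta\leq\frac12$,
\[
\|f'\|+\|f''\|\leq c\,(\|f\|+\|f'''\|),\qquad
\|f'\|\leq2\delta^{-1}\|f\|+\delta\|f''\| .
\]
The first inequality, with $f=y$, shows that $\|y'\|$ and $\|y''\|$ are bounded.
The second, with $f=y-\tilde y$ and $\delta$ arbitrarily small, then shows that
$\|y'-\tilde y'\|\to0$. At $t=0$ this is \eqref{der}. By \eqref{false},
\eqref{der} and Lemma~\ref{PQasy}, every term of $W$ is $O(1)$.

\smallskip
\emph{Step 2: $W$ is unbounded.} We have
$\tilde p'''-\tau\tilde p'=-D\tilde p$. Using \eqref{ODE}, and then
\eqref{false} and \eqref{der}, we obtain
\begin{align*}
W'&=\tilde p^T(q'''-\tau q'-Dq)
=-3(\tilde p^Tq')(p^Tq)-3(\tilde p^Tq)(p^Tq')\\
&=-6(\tilde p^T\tilde q)(\tilde p^T\tilde q')+o(1/s).
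\end{align*}
Write $\alpha_j=\alpha(a_j+s)$ and insert Lemma~\ref{PQasy}. In each of the two
factors the nonoscillating terms cancel, because $\sum_j\kappa_j=0$. This leaves
\[
\tilde p^T\tilde q=\frac{s^{-2/3}}{3\pi}\Big(\sum_j\kappa_j\sin2\alpha_j+o(1)\Big),\qquad
\tilde p^T\tilde q'=\frac{s^{-1/3}}{3\pi}
\Big(\sum_l\kappa_l\sin\big(2\alpha_l+\tfrac{2\pi}3\big)+o(1)\Big).
\]
Therefore
\[
W'=\frac1{3\pi^2s}\sum_{j,l}\kappa_j\kappa_l
\Big(\cos\big(2\alpha_l+2\alpha_j+\tfrac{2\pi}3\big)
-\cos\big(2\alpha_l-2\alpha_j+\tfrac{2\pi}3\big)\Big)+o(1/s).
\]
When $j=l$ the second cosine equals $-\frac12$. Every other phase $\Phi$ in the
sum satisfies $\Phi'\sim\beta s^\gamma$ and $\Phi''=O(s^{\gamma-1})$, with
$\beta\neq0$ and $\gamma\in\{\frac13,-\frac23\}$, because the $a_j$ are distinct.
Thus $1/(s\Phi')$ tends to zero and has an integrable derivative, and
$\int^\infty s^{-1}\cos\Phi\,ds$ converges by integration by parts. We conclude
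that
\[
W=\Big(\frac1{6\pi^2}\sum_{j=1}^N\kappa_j^2+o(1)\Big)\log s .
\]
The $\kappa_j$ are real and nonzero, so this contradicts Step 1.\qed

\end{document}
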